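# The Closest Spectra of Bohemian Upper Hessenberg Toeplitz Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan, Corless, Gonzalez-Vega, Sendra, Sendra and Thornton showed that the $3^n$ upper Hessenberg Toeplitz matrices of order $n$, with subdiagonal $1$ and other entries in $\{-1,0,+1\}$, have different characteristic polynomials. We find the sharp quantitative form of this theorem. The least optimal matching distance between two of these spectra, counted with multiplicity, is asymptotic to
$$4(1+\sqrt2)^{1/\sqrt2}\;\frac{2^{-n/2}}{n}.$$
Two matrices of maximal characteristic height attain this value asymptotically. We also find, up to constant factors, the least distance between the spectra of matrices that first differ on any given diagonal. Both results extend to the population $\{-B,\dots,B\}$ for each fixed integer $B\ge1$.

## 1. Introduction

In a **Bohemian** family of matrices, every entry is drawn from one finite set, called the population. Such families are often explored by plotting all their eigenvalues. For the upper Hessenberg Toeplitz family with subdiagonal $1$ and population $\{-1,0,+1\}$, it is shown in [3] that the exact eigenvalues determine the matrix. Computed eigenvalues are not exact, and the difficulty of counting characteristic polynomials by clustering them is noted in [5]. We ask how accurate the eigenvalues must be in order to identify the matrix.

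Let $\delta_n$ be the least distance between the spectra of two different members of order $n$. The distance is the largest displacement in a best pairing of the eigenvalues, listed with multiplicity. Newton's identities and the eigenvalue bound of [5] give $\delta_n\ge 3^{1-n}/n$, and we know of no better bound in the literature. We prove (Theorem 8.2) that
$$\delta_n=(C_1+o(1))\,\frac{2^{-n/2}}{n},\qquad C_1=4(1+\sqrt2)^{1/\sqrt2}\approx7.46 .$$
Thus $n/2+\log_2n+O(1)$ binary places of each eigenvalue are sufficient, and in the worst case necessary. Among pairs whose first rows first differ in position $k$, the least distance has order $2^{-k/2}(n-k+1)/n$, uniformly for $1\le k\le n$ (Theorem 8.1).

The extremal matrices are the ones singled out in [3] for a different reason: their characteristic polynomials have maximal height. In fact, any matrix that comes within a fixed multiple of $\delta_n$ of another must copy one of the two maximal height patterns on its first $2\log_2n-O(1)$ superdiagonals. The coefficient $2$ here is best possible (Theorem 8.3).

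The explanation is geometric. For an entry far from the diagonal to move every eigenvalue very little, the symbol of the matrix must take every complex value on a small disc. An area computation shows that this disc has radius at least $1/\sqrt2$. We show that, apart from the choice of diagonal, only the two maximal height patterns achieve this radius. All proofs are given for the population $\{-B,\dots,B\}$ with $B$ fixed, where $B+1$ takes the place of $2$.

## 2. Prior Work

Fix an integer $B\ge1$ and put
$$b=B+1,\qquad R=b^{-1/2}.$$
Let $\mathcal M_n$ be the set of matrices
$$\mathbf M_n=\begin{bmatrix}t_1&t_2&\cdots&t_n\\1&t_1&\ddots&\vdots\\&\ddots&\ddots&t_2\\0&&1&t_1\end{bmatrix},\qquad t_j\in\{-B,\dots,B\},$$
and let $P_n(z)=\det(z\mathbf I-\mathbf M_n)$, with $P_0=1$. The *characteristic height* of $\mathbf M_n$ is the largest modulus of a coefficient of $P_n$.

**Proposition 2.1** ([3, Proposition 3.1]). *For any entries $t_j$, we have $P_n=zP_{n-1}-\sum_{j=1}^nt_jP_{n-j}$.*

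**Theorem 2.2** ([3, Theorem 3.4], [4, Theorem 4.5]). *Different members of $\mathcal M_n$ have different characteristic polynomials.*

For complex entries, Mackey, Mackey and Petrovic [7] showed that every nonderogatory matrix is similar to exactly one matrix of this shape.

**Theorem 2.3** ([3, Section 4]). *The characteristic height is maximal on $\mathcal M_n$ when $t_j=-B$ for all $j$, and also when $t_j=(-1)^{j-1}B$ for all $j$.*

**Theorem 2.4** ([5, Theorem 4.3]). *If the entries, integers or not, satisfy $|t_j|\le B$, then every eigenvalue satisfies $|\lambda-t_1|\le1+2\sqrt B$.*

We also need the following consequence of the formula for the logarithmic capacity of a circular arc.

**Proposition 2.5** ([8, Chapter 5]). *On a circular arc of radius $b$ and angular length $2\theta_0$, a monic polynomial of degree $j$ has maximum modulus at least $(b\sin(\theta_0/2))^j$.*

The description of Toeplitz spectra through roots of the symbol of equal modulus goes back to Schmidt and Spitzer [9] and Ullman [10]. Lemmas 3.3 and 5.1 below are versions of this standard method in which the symbol varies with $n$. Asymptotic spectra of Bohemian examples are studied in [2] and [5]. In particular, [5] finds the limiting half-circle of the maximal height pattern for $B=1$, and it explains fractal edges by varying the corner entry continuously. We use a deformation of that kind. The area computation in Section 4 is Gronwall's [6]. The different problem of the gaps between eigenvalues of a single integer matrix is treated in [1].

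## 3. Symbols and Spectral Distance

**Definition 3.1.** If $\mathbf M$ and $\widehat{\mathbf M}$ have eigenvalues $\lambda_i$ and $\hat\lambda_i$, listed with multiplicity, their *optimal matching distance* is
$$d=d(\mathbf M,\widehat{\mathbf M})=\min_{\pi\in S_n}\max_i|\lambda_i-\hat\lambda_{\pi(i)}|.$$
Let $\delta_{n,k}$ be its least value over pairs in $\mathcal M_n$ for which $k$ is the first index with $t_k\ne\hat t_k$. Let $\delta_n=\min_k\delta_{n,k}$. We always write
$$\ell=n-k+1.$$

Two operations preserve $d$ when applied to both matrices. One is a *shift* of the diagonal. The other is the *reflection* $t_j\mapsto(-1)^jt_j$, which negates the spectrum.

A *symbol* is a function
$$a(w)=\frac1w+\sum_{j\ge1}t_jw^{j-1},\qquad t_j\in[-B,B],\quad 0<|w|<1 .$$
It defines a matrix of each order $n$. Symbols form a compact set under coefficientwise convergence, which is the same as locally uniform convergence of $a-1/w$. By Proposition 2.1,
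$$\frac1{a(w)-z}=\sum_{n\ge0}P_n(z;a)\,w^{n+1}. \tag{3.1}$$

Suppose $a$ and $\hat a=a+w^{k-1}h(w)$ are symbols, with $h(0)\ne0$. Put $a_s=a+sw^{k-1}h$ for $0\le s\le1$, and write $P=P_n(\cdot\,;a)$ and $\widehat P=P_n(\cdot\,;\hat a)$. From (3.1),
$$Q_s(z):=-\partial_sP_n(z;a_s)=[w^{\ell+1}]\frac{h(w)}{(a_s(w)-z)^2},\qquad D:=P-\widehat P=\int_0^1Q_s\,ds. \tag{3.2}$$
Both $Q_s$ and $D$ have leading term $\ell h(0)z^{\ell-1}$. The polynomial $Q_s$ depends only on the first $\ell$ coefficients of $h$ and the first $\ell-1$ entries of $a_s$. If $h=1$, then $Q_s=P_\ell'(z;a_s)$.

**Proposition 3.2.** *We have $\delta_{n,k}\ge(\ell/n)(1+2\sqrt B)^{1-k}$.*

*Proof.* If $k=1$, the traces differ by at least $n$, so $d\ge1$. Otherwise shift so that $t_1=0$. The leading term of $D$ and Newton's identities give $|\sum\lambda_i^k-\sum\hat\lambda_i^k|=k\ell|h(0)|\ge k\ell$. By Theorem 2.4, the left side is at most $nk(1+2\sqrt B)^{k-1}d$. ∎

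From now on we work with sequences along which $n\to\infty$, and we suppress the index of the sequence. Implied constants, and positive constants written $c$, may depend on $B$ and on the sequence.

**Lemma 3.3.** *Let $a\to a_\infty$ be symbols, and let $0<r<1$. Suppose that $a_\infty(w)=z_0$ has at least one solution in $|w|\le r$, and that all these solutions are simple and lie in $|w|<r$. On a fixed disc $U$ about $z_0$ they continue to holomorphic solutions $v_i(z)$ of $a_\infty(w)=z$. The solutions $w_i(z)$ of $a(w)=z$ in $|w|\le r$ are eventually holomorphic on $U$ and converge uniformly to the $v_i$. Uniformly on $U$,*
$$P_n(z;a)=-\sum_i\frac{w_i^{-n-2}}{a'(w_i)}+O(r^{-n}), \tag{3.3}$$
$$[w^{\ell+1}]\frac{h}{(a-z)^2}=\sum_i\bigl(\ell h(w_i)+O(1)\bigr)\frac{w_i^{-\ell-3}}{a'(w_i)^2}, \tag{3.4}$$
*for all $\ell\ge1$ and all $h$ with coefficients bounded by $2B$. If $k\to\infty$, the same holds for $a_s$, uniformly in $s$, with roots $w_{i,s}=w_i+O(r^k)$.*

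*Proof.* The statements about roots follow from Rouché's theorem. For (3.3), integrate $w^{-n-2}/(a-z)$ over $|w|=r$ and use (3.1). For (3.4), integrate $hw^{-\ell-2}/(a-z)^2$. Its residue at $w_i$ is the $z$-derivative of $h(w_i)w_i^{-\ell-2}/a'(w_i)$, and $dw_i/dz=1/a'(w_i)$. The contour integral is $O(r^{-\ell})$ and is absorbed in the error term. ∎

## 4. A Connection with the Area Theorem

The symbol of the pattern $t_j=-B$ is
$$a_*(w)=\frac1w-\frac B{1-w}=\frac{1-bw}{w(1-w)}.$$
Its reflection $-a_*(-w)$ is the symbol of the other pattern in Theorem 2.3.

**Theorem 4.1.** *If a symbol $a$ takes every complex value on $0<|w|\le R$, then it equals $a_*(w)$ or $-a_*(-w)$, up to an additive constant.*

*Proof.* **The moduli of the entries.** Let $\gamma$ be the image of the circle $|w|=R$. For $z\notin\gamma$, let $N(z)\ge1$ be the number of solutions of $a(w)=z$ in $|w|<R$. The winding number of $\gamma$ about $z$ is $N(z)-1$. Integrating it with respect to area gives
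$$0\le\int_{\mathbb C}(N-1)=\frac1{2i}\oint_\gamma\bar z\,dz=\pi\Bigl(-b+\sum_{j\ge1}j\,t_{j+1}^2\,b^{-j}\Bigr)\le0,$$
because $\sum jb^{-j}=b/B^2$. Hence $|t_j|=B$ for $j\ge2$, and $N=1$ off $\gamma$. By the open mapping theorem, $a$ is injective on $0<|w|<R$.

**The entries of even index.** Since $a$ is injective and has real coefficients, it takes real values in the open disc only at real points. These values fill $(-\infty,a(-R))\cup(a(R),\infty)$. If $a(-R)<a(R)$, the values in between must be taken on the circle. The real analytic function $\operatorname{Im}a(Re^{i\theta})$ then has infinitely many zeros in a period, so it vanishes identically. This is impossible, since its coefficient of $\sin2\theta$ is $t_3R^2\ne0$. Therefore
$$0\ge\frac{a(R)-a(-R)}2=\frac1R+\sum_{j\ge1}t_{2j}R^{2j-1}\ge\frac1R-\frac{BR}{1-R^2}=0 .$$
So $t_{2j}=-B$ for all $j$, and $a(R)=a(-R)$. Call this common value $x_0$.

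**The entries of odd index.** The odd part of $a$ is now $1/w-Bw/(1-w^2)$. At $w=Re^u$ it equals $-2b^{3/2}\sinh u/(b-e^{2u})$. Put
$$A=\frac{2b}B,\quad\alpha=-A\sqrt b,\quad\beta=\frac{4\alpha}B,\quad e_1=\sum_{j\ge1}2j\,t_{2j+1}b^{-j},\quad e_2=\sum_{j\ge1}4j^2t_{2j+1}b^{-j}.$$
Then $|e_1|\le A<|\alpha|$ and $|e_2|\le2A(b+1)/B$, and
$$a(\pm Re^u)=x_0+(e_1\pm\alpha)u+\tfrac12(e_2\pm\beta)u^2+O(u^3).$$
Thus $a$ is conformal at $\pm R$. It maps the nearby parts of the circle to the curves
$$\operatorname{Re}z=x_0+\kappa_\pm(\operatorname{Im}z)^2+O(|\operatorname{Im}z|^3),\qquad\kappa_\pm=-\frac{e_2\pm\beta}{2(e_1\pm\alpha)^2}.$$
The part of the disc near $R$ covers the right side of the $+$ curve. The part near $-R$ covers the left side of the $-$ curve.

No third point of the closed disc maps to $x_0$. Otherwise, a suitable short segment from that point into the open disc would map to a curve leaving $x_0$ in a nonvertical direction. Its values would also be taken near $R$ or $-R$, contrary to injectivity.

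By compactness, values near $x_0$ are therefore taken on the closed disc only near $\pm R$. No value is omitted, so there is no gap between the two curves, and $\kappa_+\le\kappa_-$. Clearing denominators gives $2\beta(e_1^2+\alpha^2)\ge4\alpha e_1e_2$. As $\alpha<0$, this says
$$\frac2B(e_1^2+\alpha^2)\le e_1e_2 .$$
Write $|e_1|=A\xi$ with $0\le\xi\le1$. The bound on $e_2$ gives $\xi^2+b\le(b+1)\xi$, that is, $(1-\xi)(b-\xi)\le0$. Hence $\xi=1$, which forces $t_3=t_5=\dots=\pm B$. ∎

**Corollary 4.2.** *For every symbol other than those in the conclusion of Theorem 4.1, there is a $z_0$ such that $a(w)=z_0$ has a unique solution $v$ of least modulus, this solution is simple, and $R<|v|<1$.*

*Proof.* Let $\mu(z)$ be the least modulus of a solution of $a(w)=z$, or $1$ if there is none. By Rouché's theorem $\mu$ is continuous. It tends to $0$ at infinity, and by Theorem 4.1 it exceeds $R$ somewhere. So the open set $\{R<\mu<1\}$ is nonempty.

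Choose a point of this set outside the countable set of critical values. Near it, the solutions of least modulus continue to holomorphic branches. If two branches had equal modulus on an open set, their ratio would be a unimodular constant $\omega\ne1$. Then $a(\omega w)\equiv a(w)$, which the pole at $0$ excludes. So the branches have distinct moduli at some nearby point $z_0$. ∎

## 5. Spectra Near the Maximal Height Pattern

The equation $a_*(w)=z$ reads $zw^2-(b+z)w+1=0$. Its roots are exchanged by
$$\sigma(w)=\frac{1-w}{1-bw}.$$
The identity $|1-bw|^2-b|1-w|^2=B(b|w|^2-1)$ shows that $\sigma$ preserves the circle $|w|=R$ and exchanges its two sides. The roots lie on this circle exactly when $|z|=b$ and $(b+z)^2/z\in[0,4]$. This describes the closure of the arc
$$\Gamma=\{-be^{i\theta}:\ |\theta|<\pi,\ b\sin^2(\theta/2)<1\}.$$
The roots coincide only at the two ends of $\Gamma$. Off $\overline\Gamma$, exactly one root lies in $|w|\le R$, and it is interior and simple.

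On $\Gamma$, write the roots as $v_1=Re^{i\theta_1}$ and $v_2=Re^{i\theta_2}$. Their product and sum give
$$\theta_1+\theta_2=-\theta+\text{const},\qquad\cos^2\frac{\theta_1-\theta_2}2=b\sin^2\frac\theta2 .$$
Put
$$\nu=\Bigl(\frac{1-b\sin^2(\theta/2)}{b\cos^2(\theta/2)}\Bigr)^{1/2}\in(0,R],\qquad p=\frac{1-\nu}{2\nu},\qquad q=\frac{1+\nu}{2\nu}.$$
Differentiating with respect to $\theta$, and labelling the roots suitably, we get
$$\theta_1'=p,\qquad\theta_2'=-q,\qquad\frac1{v_i\,a_*'(v_i)}=\frac{\theta_i'}z. \tag{5.1}$$

Define a weight on $\Gamma$ by
$$W=\frac{2b^{3/2}\nu^2}{\sqrt{1-\nu^2}}\,e^{\nu\operatorname{artanh}\nu}=\frac{2b}{\sqrt B}\cdot\frac{1-b\sin^2(\theta/2)}{\cos(\theta/2)}\,e^{\nu\operatorname{artanh}\nu}. \tag{5.2}$$
It increases with $\nu$. Its maximum, attained at $z=-b$, is
$$C_B=\frac{2b}{\sqrt B}\,e^{R\operatorname{artanh}R}=\frac{2b}{\sqrt B}\Bigl(\frac{\sqrt b+1}{\sqrt b-1}\Bigr)^{1/(2\sqrt b)}. \tag{5.3}$$

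Below, $I$ denotes a compact interval of parameters $\theta$ of $\Gamma$, of positive length. If $a\to a_*$, then Lemma 3.3 applies in a thin neighbourhood of the corresponding arc, with two roots $w_1,w_2$ and any fixed $r\in(R,1)$.

**Lemma 5.1.** *Let $a\to a_*$. In a fixed neighbourhood of the arc given by $I$, the set where $|w_1|=|w_2|$ is eventually a curve $\zeta(\theta)=-be^{i(\theta+i\eta(\theta))}$, where $\eta$ is real and tends to $0$ in $C^1$. Let $\rho=\rho(\theta)$ be the common modulus at $\zeta(\theta)$. The following hold uniformly for $\theta\in I$.*

*(a) For bounded complex $\tau$,*
$$\rho^nP_n(\zeta e^{i\tau/n})=c_1e^{-ip\tau}+c_2e^{iq\tau}+o(1),$$
*where $c_1,c_2$ depend on $n$ and $\theta$, and $|c_1|=Rp$, $|c_2|=Rq$.*

*(b) Every zero of $P_n$ in the neighbourhood is within $O(1/n)$ of the curve, and each disc of radius $1/n$ there contains $O(1)$ zeros.*

*(c) There is a zero $\lambda$ within $O(1/n)$ of $\zeta(\theta)$. Every such zero satisfies*
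$$|P_n'(\lambda)|=(1+o(1))\,\frac{n\rho^{-n}}{W(\theta)}.$$

*Proof.* We work on a slightly longer interval, in the complex coordinate $\theta+i\eta$. The function $\log(w_1/w_2)$ converges, with its derivatives, to $i(\theta_1-\theta_2)$. On $\Gamma$, the real part of the limit vanishes and has $\eta$-derivative $-(p+q)\ne0$. The implicit function theorem gives the curve.

By (5.1), we have $w_j(\zeta e^{i\tau/n})^{-n}=w_j(\zeta)^{-n}e^{-i\theta_j'\tau+o(1)}$ and $|w_j^2a'(w_j)|^{-1}\to R|\theta_j'|$ for $j=1,2$. So (3.3) gives (a). At a zero of $P_n$, (3.3) also gives $|w_1/w_2|^n\asymp1$, which is the first claim in (b).

The functions $c_1e^{-ip\tau}+c_2e^{iq\tau}$ form a compact family. Their zeros are simple, are spaced $2\pi/(p+q)$ apart, and lie on the line $e^{(p+q)\operatorname{Im}\tau}=q/p$. At a zero, the derivative has modulus
$$R(p+q)\,p\,(q/p)^{p/(p+q)}=\frac{R\sqrt{1-\nu^2}}{2\nu^2}\,e^{-\nu\operatorname{artanh}\nu}=\frac bW .$$
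Since $|dz/d\tau|\sim b/n$, Hurwitz's theorem gives the remaining claims. ∎

The next lemma shows that a perturbation of $a_*$ cannot lower $\rho$ along a whole subarc.

**Lemma 5.2.** *Let $a=a_*+w^mg$ be symbols, where $m\to\infty$ and $g\to g_\infty\not\equiv0$ coefficientwise. For each $I$ there is $c>0$ such that, eventually,*
$$\rho(\theta)\ge R\exp(cR^m)$$
*on a subset of $I$ of measure at least $c$.*

*Proof.* Put $\varepsilon=R^m$ and $\Delta=w^mg$. Within $O(\varepsilon)$ of the circle $|w|=R$, we have $\Delta=O(\varepsilon)$ and $\Delta'=O(m\varepsilon)=o(1)$. Let $Y_i(\theta)=\operatorname{Re}(\Delta(v_i)/z)$, evaluated on $\Gamma$. At the point $-be^{i(\theta+i\eta)}$ with $\eta=O(\varepsilon)$, Rouché's theorem, Taylor expansion and (5.1) give
$$\log\frac{|w_1|}R=-p(\eta+Y_1)+o(\varepsilon),\qquad\log\frac{|w_2|}R=q(\eta+Y_2)+o(\varepsilon).$$
The two quantities are equal for some $\eta=O(\varepsilon)$, which must be $\eta(\theta)$. Eliminating $\eta$ gives
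$$\log\frac\rho R=\frac{pq}{p+q}\,\varepsilon\,(X+o(1)),\qquad X=\operatorname{Re}\frac{g_\infty(v_2)e^{im\theta_2}-g_\infty(v_1)e^{im\theta_1}}z .$$
The derivatives of $\theta_1$, $\theta_2$, $\theta_1+\theta_2$ and $\theta_1-\theta_2$ are $p$, $-q$, $-1$ and $1/\nu$. None of them vanishes. By the Riemann–Lebesgue lemma,
$$\int_IX\to0,\qquad\int_IX^2\to\frac1{2b^2}\int_I\bigl(|g_\infty(v_1)|^2+|g_\infty(v_2)|^2\bigr)>0 .$$
Since $X$ is uniformly bounded, the integral of its positive part is bounded below. So $X$ exceeds a positive constant on a set whose measure is bounded below. ∎

**Lemma 5.3.** *Let $D$ be an integer polynomial of degree $j\ge0$ whose leading coefficient has modulus at least $j+1$. Then $|D|W\ge C_B$ at some point of $\Gamma$.*

*Proof.* If $D(-b)\ne0$, take the point $-b$. Suppose then that $D(-b)=0$.

Let $\Gamma_0$ be the subarc $b\sin^2(\theta/2)\le\frac12$. Since $e^{R\operatorname{artanh}R}\le(1+\sqrt2)^{1/\sqrt2}<2$, formula (5.2) gives $W\ge b/\sqrt B>C_B/4$ on $\Gamma_0$. It suffices to find a point of $\Gamma_0$ where $|D|\ge4$.

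If $j\ge3$, Proposition 2.5 gives $\max_{\Gamma_0}|D|\ge(j+1)(b/2)^{j/2}\ge4$. For $j\le2$, take an end $z$ of $\Gamma_0$. There $|z+b|=\sqrt{2b}\ge2$ and $|\operatorname{Im}z|=\sqrt{2b-1}\ge1$. So $|D(z)|\ge4$ if $j=1$. If $j=2$, the second root of $D$ is real, and $|D(z)|\ge6$. ∎

## 6. Matrices with Close Spectra

**Proposition 6.1.** *Fix $r\in(R,1)$, and let $k\to\infty$ with $k\le n$. Let $a$ and $\hat a=a\pm w^{k-1}$ be symbols with $\sup_{|w|\le r}|a-a_*|=o(1/n)$. Then their matrices of order $n$ satisfy*
$$d=O\bigl((\ell/n)R^k\bigr).$$
*If $k=n$, then $d\le(C_B+o(1))R^n/n$.*

*Proof.* We show that the zeros of $P_n(\cdot\,;a_s)$ are simple for $0\le s\le1$, and we bound their speed. Their paths then provide a matching. By (3.2), a simple zero $\lambda$ has speed $|P_\ell'(\lambda)/P_n'(\lambda)|$. In this proof all the $P_j$ belong to $a_s$, and all estimates are uniform in $s$. Note that
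$$\epsilon:=\sup_s\sup_{|w|\le r}|a_s-a_*|=o(1/n)+O(r^k)=o(1/k).$$

**A formula valid up to the ends of $\Gamma$.** Fix $r_1\in(R,r)$. Fix an annulus about $|w|=R$, so thin that on it $|w|$ and $|\sigma(w)|$ stay in a compact subset of $(0,r_1)$. Direct computation gives
$$v\,\frac{a_*(v)-a_*(w)}{v-w}=a_*(w)\,\frac{v-\sigma(w)}{1-v}.$$
For $|v|\le r_1$ and $w$ in the annulus, replacing $a_*$ by $a_s$ changes the left side by $O(\epsilon)$. By Rouché's theorem, the new function of $v$ has exactly one zero $y=y(w)$ in $|v|\le r_1$. This zero is holomorphic in $w$, and $y=\sigma(w)+O(\epsilon)$. Hence
$$\frac1{a_s(v)-a_s(w)}=\frac{G(v,w)}{(v-w)(v-y)},$$
where $G$ is holomorphic and converges uniformly to $v(1-v)/a_*(w)$. Multiply by $v^{-j-2}$ and integrate over $|v|=r_1$. This gives
$$F_j(w):=(w-y)P_j(a_s(w))=G(y,w)y^{-j-2}-G(w,w)w^{-j-2}+(w-y)E_j(w), \tag{6.1}$$
where $E_j$ is holomorphic and $O(r_1^{-j})$.

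**The position of the zeros.** The zeros of $P_n$ are bounded, by Theorem 2.4. Formula (3.3) with one root shows that they accumulate only on $\overline\Gamma$. By Hurwitz's theorem, each zero is therefore $\lambda=a_s(w)$ with $|w|=R+o(1)$. Since $F_n(w)=0$, (6.1) gives $|w/y|^n\asymp1$. Also, $R$ lies between $|w|$ and $|\sigma(w)|$. Thus $|w|=R+O(1/n+\epsilon)$, and so $|w|^k\asymp R^k$.

**Their speed.** Differentiating (6.1) and using $F_n(w)=0$, we get
$$F_n'(w)=n\,G(w,w)\,w^{-n-3}\Bigl(1-\frac{w\sigma'(w)}{\sigma(w)}+o(1)\Bigr).$$
On $|w|=R$ we have $w\sigma'/\sigma=-|\sigma'|$, because $\sigma$ reverses the orientation of this circle. Hence $|F_n'(w)|\asymp n|w|^{-n}$.

Formula (6.1) also shows that $F_\ell'(w)$ and $P_\ell(\lambda)$ are $O(\ell|w|^{-\ell})$. For the latter, bound the divided difference of $v\mapsto G(v,w)v^{-\ell-2}$ along a path from $w$ to $y$, of length $O(|w-y|)$, on which $|v|$ stays between $|w|$ and $|y|$.

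Now use the identity
$$(w-y)\,a_s'(w)\,P_j'(\lambda)=F_j'(w)-(1-y'(w))P_j(\lambda). \tag{6.2}$$
With $j=n$ it shows that $P_n'(\lambda)\ne0$. Dividing the case $j=\ell$ by the case $j=n$ bounds the speed by $O((\ell/n)|w|^{k-1})=O((\ell/n)R^k)$.

Finally let $k=n$, so that the speed is $1/|P_n'(\lambda)|$. By (6.2) this is $O(|w-y|R^n/n)$. In small enough fixed neighbourhoods of the ends of $\Gamma$, the factor $|w-y|$ is small and the speed is below $C_BR^n/n$. Elsewhere Lemma 5.1(c) applies. There $\rho=R+O(\epsilon)=R+o(1/n)$, since $w_i=v_i+O(\epsilon)$ and $R$ lies between $|v_1|$ and $|v_2|$. So the speed is $(1+o(1))WR^n/n$, and $W\le C_B$. ∎

## 7. A Lower Bound for All Pairs

In this section we give each member of $\mathcal M_n$ the symbol with $t_j=0$ for $j>n$.

**Proposition 7.1.** *Consider a sequence of pairs in $\mathcal M_n$ that first differ at index $k$, with $k\to\infty$ and $d=O((\ell/n)R^k)$. After passing to a subsequence, and reflecting and shifting if necessary, the following hold.*

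*(i) $a=a_*+w^mg$, where $g(0)\ne0$ and $m\to\infty$.*

*(ii) $d\ge c(\ell/n)R^k$ for some $c>0$.*

*(iii) If $\ell$ is bounded, then $\liminf nR^{-n}d\ge C_B$ and $nR^m=O(1)$.*

*Proof.* Pass to a subsequence along which $a\to a_\infty$, $h\to h_\infty$, the ratio $\ell/n$ converges, and $\ell$ is either constant or tends to infinity. Since $h(0)$ is a nonzero integer, $h_\infty\not\equiv0$. If $\ell$ is constant, then by (3.2) $Q_s=D$ is eventually one fixed nonzero integer polynomial.

Wherever $P_n(z;a_s)\ne0$ for all $s\in[0,1]$, the function
$$L(z)=-\int_0^1\frac{Q_s(z)}{P_n(z;a_s)}\,ds$$
is a holomorphic logarithm of $\widehat P/P$. Numbering the eigenvalues according to an optimal matching, we get
$$|L'(z)|\le d\sum_i\frac1{|z-\lambda_i|\,|z-\hat\lambda_i|}. \tag{7.1}$$

**The limiting symbol.** Suppose that $a_\infty$ is not one of the symbols in the conclusion of Theorem 4.1. By Corollary 4.2, Lemma 3.3 applies on some disc $U$ with a single root $v_1$, where $|v_1|>R$. Replace $U$ by a smaller disc on whose closure $h_\infty(v_1)\ne0$, and also $D\ne0$ if $\ell$ is constant.

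By (3.3), eventually no $P_n(\cdot\,;a_s)$ vanishes on $U$. We have $w_{1,s}^k\sim w_1^k$, since $kr^k\to0$. If $\ell\to\infty$, then (3.3) and (3.4) give
$$L=(1+o(1))\,\ell\,\frac{h(w_1)\,w_1^{k-2}}{a'(w_1)}. \tag{7.2}$$
If $\ell$ is constant, then $L\sim-D/P$. In both cases $|L|\asymp\ell|w_1|^k$ on $U$.

Choose $z',z''\in U$ with $|v_1(z')|>|v_1(z'')|$. Then $|L(z')-L(z'')|/(\ell R^k)\to\infty$. But (7.1), integrated along the segment between them, gives $|L(z')-L(z'')|=O(nd)=O(\ell R^k)$. This is a contradiction.

After a reflection and a shift we therefore have $a_\infty=a_*$. The coefficients are integers, and $a\ne a_*$ because its series terminates. This proves (i). Pass to a further subsequence with $g\to g_\infty$. Then $g_\infty(0)\ne0$, so Lemma 5.2 is available. When $\ell\to\infty$, fix an interval $I$ on which neither $h_\infty(v_1)$ nor $h_\infty(v_2)$ vanishes.

**The case $\ell\ge c_0n$, with $c_0>0$ fixed.** By Lemma 5.2 choose $\theta\in I$, depending on $n$, with $\rho(\theta)\ge R$. Let $K$ be a large constant, and consider the segment
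$$z_\tau=\zeta(\theta)e^{-\tau/k},\qquad K\le\tau\le2K.$$
By (5.1), uniformly in $s$,
$$|w_{1,s}(z_\tau)|^k=\rho^ke^{-p\tau+o(1)},\qquad|w_{2,s}(z_\tau)|^k=\rho^ke^{q\tau+o(1)}.$$
We have $p+q>1$ and $n\ge\ell\ge c_0k$. So in both (3.3) and (3.4) the second term is $O(e^{-c_0K})$ times the first, with a constant independent of $K$. For large $K$, then, $L$ is defined on the segment, and (7.2) holds with an additional factor $1+O(e^{-c_0K})$. Since $p$ is bounded below, we can also make $|L(z_{2K})|\le\frac12|L(z_K)|$. Hence
$$|L(z_K)-L(z_{2K})|\ge c\,\ell R^k. \tag{7.3}$$

Apply Lemma 5.1(b) to $a$ and to $\hat a$. Their curves are $O(r^k)$ apart, and the distance of the segment from them has order $K/k$. If $K$ is large enough, every zero of $P$ or $\widehat P$ is therefore at least $1/k$ from the segment. For $x\ge1/k$, only $O(nx)$ of these zeros are within distance $x$ of $z_\tau$. Summing over dyadic values of $x$ gives
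$$\sum_i|z_\tau-\lambda_i|^{-2}+\sum_i|z_\tau-\hat\lambda_i|^{-2}=O(nk).$$
The segment has length $O(1/k)$. By (7.1), the left side of (7.3) is $O(nd)$. This proves (ii) in this case.

**The case $\ell=o(n)$.** Now $k\sim n$, so $d$ and $w_{i,s}-w_i$ are exponentially small in $n$. In particular, Lemma 5.1(a) holds for $P$ and $\widehat P$ with the same $\zeta,\rho,c_1,c_2$.

Let $\lambda$ be a zero of $P$ within $O(1/n)$ of $\zeta(\theta)$. On the disc $|z-\lambda|\le d$ we then have $|\widehat P'|\sim n\rho^{-n}/W$. This disc contains a zero of $\widehat P$, and $\widehat P(\lambda)=-D(\lambda)$. Therefore, uniformly for $\theta$ in any compact interval of parameters,
$$d\ge(1-o(1))\,|D(\lambda)|\,W(\theta)\,\frac{\rho(\theta)^n}n. \tag{7.4}$$

Suppose first that $\ell\to\infty$. Write $w_1/w_2=e^{i\chi(\theta)}$ at $\zeta(\theta)$, so that $\chi'\to p+q$ uniformly on $I$. As $\ell=o(n)$, we have $w_{i,s}(\lambda)^\ell\sim w_i(\zeta)^\ell$. Hence (3.2) and (3.4) give
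$$|D(\lambda)|=\ell\rho^{-\ell}\bigl(|H_1+H_2e^{i\ell\chi}|+o(1)\bigr),\qquad H_i=\frac{h_\infty(v_i)}{v_i^3\,a_*'(v_i)^2}\ne0 .$$
The argument of $H_2e^{i\ell\chi}/H_1$ has derivative of order $\ell$ throughout $I$. So, for small $x>0$, the set where $|H_1+H_2e^{i\ell\chi}|<x$ has measure $O(x)$, uniformly for large $n$. Fix $x$ so small that this set cannot contain the set provided by Lemma 5.2. Then some $\theta\in I$ has both $\rho\ge R$ and $|D(\lambda)|\ge c\ell\rho^{-\ell}$. Now (7.4) gives (ii).

Suppose finally that $\ell$ is constant. The polynomial $D$ has degree $\ell-1$ and leading coefficient $\ell h(0)$. By Lemma 5.3, $|D|W\ge C_B$ at some point of $\Gamma$. Let $I$ be a short interval about that point. Lemma 5.2 and (7.4) give
$$nR^{-n}d\ge(1-o(1))\,\min_I(|D|W)\,\exp(cnR^m).$$
The left side is bounded by hypothesis, so $nR^m=O(1)$. Dropping the exponential and shrinking $I$ gives $\liminf nR^{-n}d\ge C_B$. This proves (iii) and the last case of (ii). ∎

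## 8. Minimal Spectral Distance

**Theorem 8.1.** *For each integer $B\ge1$ there are constants $c_B,c_B'>0$ such that, for all $1\le k\le n$,*
$$c_B\,\frac{n-k+1}n\,(B+1)^{-k/2}\le\delta_{n,k}\le c_B'\,\frac{n-k+1}n\,(B+1)^{-k/2}.$$

*Proof.* Suppose that $\delta_{n,k}/((\ell/n)R^k)$ tends to $0$ or to $\infty$ along some sequence. For bounded $k$, this ratio is bounded below by Proposition 3.2. It is bounded above by Theorem 2.4, since $\ell/n\ge1/k$. So $k\to\infty$. Proposition 7.1(ii) now excludes the limit $0$. Proposition 6.1, with $a=a_*$ and $\hat a=a_*+w^{k-1}$, excludes the limit $\infty$. ∎

**Theorem 8.2.** *For each fixed integer $B\ge1$, with $C_B$ as in (5.3),*
$$\delta_n=(C_B+o(1))\,\frac{(B+1)^{-n/2}}n\qquad(n\to\infty).$$
*The same asymptotic formula holds for the distance between the matrices with first rows $(-B,\dots,-B,-B)$ and $(-B,\dots,-B,1-B)$.*

*Proof.* Proposition 6.1 gives the upper bound for this pair, and hence for $\delta_n$. For the lower bound, take any sequence of pairs with $n\to\infty$ along which $nR^{-n}d$ has a finite limit. By Theorem 8.1, $\ell R^{1-\ell}$ is bounded, and therefore so is $\ell$. By Proposition 7.1(iii), the limit is at least $C_B$. ∎

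**Theorem 8.3.** *Fix an integer $B\ge1$ and constants $K>C_B$ and $\epsilon>0$. Let $\mathcal N_n$ be the set of $\mathbf M\in\mathcal M_n$ such that $d(\mathbf M,\widehat{\mathbf M})\le KR^n/n$ for some other $\widehat{\mathbf M}\in\mathcal M_n$. There is a constant $K'$ such that the following hold for all large $n$.*

*(a) Every member of $\mathcal N_n$, or its reflection, has $t_j=-B$ for $2\le j\le2\log_bn-K'$.*

*(b) Every member of $\mathcal M_n$ with $t_j=-B$ for $2\le j\le(2+\epsilon)\log_bn$ belongs to $\mathcal N_n$.*

*Consequently $\#\mathcal N_n/\#\mathcal M_n=n^{-2\log_b(2B+1)+o(1)}$.*

*Proof.* If (a) fails, there is a sequence of members of $\mathcal N_n$ violating it with $K'\to\infty$. As in the last proof, $\ell$ is bounded for the corresponding pairs. Along a subsequence, Proposition 7.1 gives $t_j=-B$ for $2\le j\le m$, up to reflection, with $nb^{-m/2}=O(1)$. This is a contradiction.

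For (b), shift so that $t_1=-B$, and put $m=\lfloor(2+\epsilon)\log_bn\rfloor$. If $r>R$ is close enough to $R$, then
$$\sup_{|w|\le r}|a-a_*|\le\frac{2Br^m}{1-r}=o(1/n).$$
Change $t_n$ by $\pm1$, staying within the population. Proposition 6.1 applies to every sequence of such pairs, which gives (b).

The count follows from (a) and (b), because $\epsilon$ is arbitrary. ∎

**Remark 8.4.** Let $B=1$ and $n\ge2$. The two matrices of Theorem 8.2 have characteristic polynomials $P_n$ and $P_n-1$. The generating functions in [3, Section 5] show that the constant coefficient of $P_n$ is $2^{n-1}$ and its linear coefficient is $(n+2)2^{n-3}\ge2^{n-1}$. So both matrices have maximal characteristic height. For this population, the proportion in Theorem 8.3 is $n^{-2\log_23+o(1)}$, where $2\log_23\approx3.17$.

## 9. Concluding Remarks

Two results of [3], that the characteristic polynomials are all different and that two particular patterns maximize their height, turn out to be closely linked. The first has a sharp quantitative form, and the patterns in the second are what prevent any further improvement. For each fixed $B$, a matrix can have a neighbour at a distance of the minimal order only if it begins, apart from its diagonal, with one of these patterns.

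Several questions remain. The constants in Theorem 8.1 and the error term in Theorem 8.2 come from compactness, and we have not made them explicit. We have not identified the exact minimizing pairs for a given $n$. Finally, our distance counts eigenvalues with multiplicity, whereas a plot shows only a set of points. The upper bounds hold for the Hausdorff distance between spectra as well, since it never exceeds the matching distance. We do not know whether the lower bounds do.
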